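# Minimax rates for derivative-based Poincaré chaos expansions of models with mixed smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-based Poincaré chaos expansions obtain every nonconstant coefficient of a surrogate from partial derivatives of the model. We determine how accurate any surrogate of this kind can be. The setting is that of $d\ge3$ independent bounded inputs with regular positive densities, and of models with mixed Sobolev smoothness $s>1$. From exact gradients at $N$ i.i.d. input points, the minimax mean-squared error has order $N^{-2s(2s-1)/(2s+1-2/d)}$. This is polynomially worse than what model evaluations at the same points achieve. It is also polynomially worse than $N^{-(2s-1)}$, which we show to be the optimal order when the gradients may be placed freely. The lower bound holds for all estimators and extends to Latin hypercube designs. We also find the exact order for recovering the total effect of a group of inputs from the corresponding partial derivatives. Finally, equal-weight averaging of rate-optimal, scale-equivariant directional expansions is polynomially suboptimal, whereas an estimator that weights the directions by the Poincaré eigenvalues attains the minimax rate.

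## 1 Introduction

An uncertainty study of an expensive simulation code usually begins by replacing the code with a surrogate fitted to a limited number of runs. Expansions in an orthonormal tensor basis are a common choice, because their coefficients give the functional ANOVA decomposition and hence the Sobol' indices [1]. When an adjoint code is available, each run also returns a gradient, and one has to decide how to use it.

Poincaré chaos expansions, introduced by Roustant et al. [2], are designed for this situation: differentiating their basis produces another orthogonal basis. Lüthen et al. [3] used this property to fit each partial derivative separately by sparse regression. They average the resulting coefficients with equal weights, and use model evaluations only for the constant term. Their method, PoinCE-der, estimated Sobol' indices well. As a surrogate its record was mixed. It did well on a dyke model with small designs, but on a hydraulic model with larger designs its mean-squared error was nearly ten times that of the expansions based on model evaluations [3, Section 4.2.2]. One may ask how much a better solver, truncation or basis could gain.

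Existing theory does not answer this question. Peng et al. [4] and Adcock and Sui [5] prove recovery guarantees for regression on values and gradients together. Roustant et al. [6] extend Poincaré chaos to weighted inequalities, bound its truncation error, and compare the averaged and combined regressions numerically. For noisy observations, Hall and Yatchew [7] showed that derivatives can improve convergence rates, and Dai and Chien [8] found the minimax rates under mixed smoothness. Lower bounds of that type rely on the observation noise, which is absent for a deterministic code. For exact function values, Krieg [9] showed that randomized sampling attains the order of the best linear approximation. In particular, i.i.d. points are optimal in mean square for periodic mixed Sobolev spaces; see also Krieg et al. [10].

We determine the minimax rates for exact derivative data, for $d\ge3$ independent inputs satisfying Assumption 1 below and models of mixed smoothness $s>1$. The table lists the exponent $a$ of the mean-squared error $N^{-a}$, without logarithmic factors. The target is always the part of the model that the observed quantities identify. The first row is essentially known. To our knowledge, the other three are new.

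| Data | Design | Exponent | $s=2,\ d=8$ |
|---|---|---|---|
| model evaluations | i.i.d. | arbitrarily close to $2s$ | $4$ |
| one or more partial derivatives | best possible | $2s-1$ | $3$ |
| all partial derivatives | i.i.d. | $\dfrac{2s(2s-1)}{2s+1-2/d}$ | $2.53$ |
| some but not all partial derivatives | i.i.d. | $\dfrac{2s(2s-1)}{2s+1}$ | $2.4$ |

The main result is the lower bound in the last two rows, which holds for every estimator and also for Latin hypercube designs. We further show that the equal-weight average of rate-optimal, scale-equivariant directional expansions cannot beat the last row, although it has the data of the third.

The last two rates are those of Dai and Chien with the sample size replaced by $N^{2s-1}$. The reason is that the unresolved part of the model acts on the derivatives like noise of size $N^{-(s-1)}$. The principle that unresolved components act as noise is familiar from kernel interpolation [11]. The difficulty here is that this noise must be the gradient of one smooth function, even where design points cluster. We overcome it with an interpolation estimate for gradients whose cost is integrable when $d\ge3$.

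Section 2 fixes the setting and states the results. Section 3 constructs the estimators, Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 Mathematical background

### 2.1 Poincaré chaos

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be the input distribution on $E=\prod_i[a_i,b_i]$.

**Assumption 1.** Each $\mu_i$ has a density $e^{-V_i}$ on a bounded interval $[a_i,b_i]$. The function $V_i$ is continuous and piecewise $C^1$ on $[a_i,b_i]$, and $C^\infty$ on some nonempty open subinterval.

Apart from the last condition, this is the assumption of [3]. It covers uniform, truncated Gaussian and truncated Gumbel inputs. An affine change of each variable does not affect our statements, so we assume that each $V_i$ is smooth on a neighbourhood of $[-\pi,\pi]\subset(a_i,b_i)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $(\cdot,\cdot)$ and $\|\cdot\|_{L^2}$ for those of Lebesgue measure. The two norms are equivalent on $E$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\mu$, $d$, $s$ and the design constant $B$ defined below, but not on $N$.

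The Poincaré basis $(\varphi_{i,n})_{n\ge0}$ of $L^2(\mu_i)$ consists of the normalized Neumann eigenfunctions of $L_ih=h''-V_i'h'$. Thus $L_i\varphi_{i,n}=-\lambda_{i,n}\varphi_{i,n}$, with $\varphi_{i,0}=1$ and $0=\lambda_{i,0}<\lambda_{i,1}<\cdots$. For $\alpha\in\mathbb N^d$, put $\Phi_\alpha=\bigotimes_i\varphi_{i,\alpha_i}$ and $c_\alpha=\langle f,\Phi_\alpha\rangle$. By [3, Theorem 1 and Proposition 3], for each $i$ the functions
$$
\Psi_{i,\alpha}=\lambda_{i,\alpha_i}^{-1/2}\,\partial_i\Phi_\alpha,\qquad \alpha_i\ge1,
$$
form an orthonormal basis of $L^2(\mu)$, and
$$
\langle\partial_if,\Psi_{i,\alpha}\rangle=\lambda_{i,\alpha_i}^{1/2}\,c_\alpha\qquad(f\in H^1(\mu)).\tag{1}
$$

### 2.2 Models with mixed smoothness

Fix a real number $s>1$, and define
$$
\omega(\alpha)=\prod_i(1+\alpha_i),\qquad \|f\|_s^2=\sum_\alpha\omega(\alpha)^{2s}c_\alpha^2,\qquad \mathcal F^s=\{f\in C^1(E):\|f\|_s\le1\}.
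$$
These models are well approximated on the sparse index sets $\{\omega(\alpha)\le M\}$.

We also use the classical mixed Sobolev norm on $\mathbb R^d$, denoted by $|f|_s$. It is the Hilbert tensor product of $d$ copies of the $H^s(\mathbb R)$ norm. Let $\mathcal F^s_0$ be the set of $C^1$ functions supported in $[-3,3]^d$ with $|f|_s\le1$. This class does not refer to the Poincaré basis.

**Proposition 1.** *Under Assumption 1:*

*(a) $\lambda_{i,n}\asymp n^2$ for $n\ge1$;*

*(b) the functions $\Phi_\alpha$ and $\Psi_{i,\alpha}$ are uniformly bounded;*

*(c) $\|f\|_s\le C|f|_s$ whenever $f$ is supported in $[-3,3]^d$.*

*Proof.* Part (a) follows from the min-max principle by comparison with the uniform distribution.

For (b), let $\varphi$ be an eigenfunction with eigenvalue $\lambda>0$, and put $H=\varphi^2+\varphi'^2/\lambda$. Then $H'=2V_i'\varphi'^2/\lambda$ almost everywhere, so $|H'|\le2\|V_i'\|_\infty H$. Since $\int H\,d\mu_i=2$, Gronwall's inequality bounds $H$ independently of $\lambda$.

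For (c), first take $d=1$. For $h\in C_c^\infty(-\pi,\pi)$ and an integer $n\ge0$, integration by parts and (a) give
$$
\|h\|_{2n}\le C_n(\|h\|+\|L_1^nh\|)\le C_n'|h|_{2n}.
$$
Take a smooth cutoff supported in $(-\pi,\pi)$ and equal to one on $[-3,3]$. Multiplication by this cutoff is bounded from $|\cdot|_t$ to $\|\cdot\|_t$ for even integers $t\ge0$, and hence for $t=s$ by interpolation. The tensor product of these operators is bounded too, which gives the general case. ∎

### 2.3 Experimental designs

A random design $\mathcal X=(X^{(1)},\dots,X^{(N)})$ in $E$ is called *diffuse*, with constant $B$, if any $n$ of its points have a joint Lebesgue density bounded by $B^n$, for $1\le n\le N$.

An i.i.d. sample from a bounded density is diffuse. So is a standard Latin hypercube sample from $\mu$, with points drawn at random within their strata. Indeed, on the uniform scale, the density of $n$ points in each coordinate is at most
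$$
\frac{N^n}{N(N-1)\cdots(N-n+1)}\le\frac{n^n}{n!}\le e^n .
$$
If one of $K$ diffuse candidates is selected by any criterion, such as the maximin distance, the result is diffuse with constant $KB$.

### 2.4 Minimax rates

Let $I\subset\{1,\dots,d\}$ have $k\ge1$ elements. The derivatives $(\partial_if)_{i\in I}$ determine exactly the *total effect* of this group of inputs,
$$
\Pi_If=f-\int f\,\prod_{i\in I}d\mu_i=\sum_{\alpha_I\ne0}c_\alpha\Phi_\alpha .
$$
For $k=d$ this is the centred model. For $I=\{i\}$ we write $\Pi_if$; its variance is the unnormalized total Sobol' index of input $i$. Define
$$
\mathcal R_I(\mathcal X)=\inf_{\hat f}\ \sup_{f\in\mathcal F^s}\ \mathbb E\|\hat f-\Pi_If\|^2 .
$$
The infimum runs over all measurable, possibly randomized, functions of $\mathcal X$ and of the exact values $\partial_if(X^{(j)})$, $i\in I$, $j\le N$. Set
$$
r_k(N)=
\begin{cases}
N^{-\frac{2s(2s-1)}{2s+1-2/d}},&k=d,\\[1.5mm]
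\big(N^{-(2s-1)}(\log N)^{d-k-1}\big)^{\frac{2s}{2s+1}},&k<d.
\end{cases}
$$

The following three theorems hold under Assumption 1, for $s>1$ and all sufficiently large $N$.

**Theorem 1 (Diffuse designs).** *Let $d\ge3$. Every diffuse design satisfies*
$$
\mathcal R_I(\mathcal X)\ge c\,r_k(N),
$$
*and the same bound holds with $\mathcal F^s_0$ in place of $\mathcal F^s$. For an i.i.d. sample from $\mu$, one has $\mathcal R_I(\mathcal X)\asymp r_k(N)$, and a linear estimator attains this order.*

Centring is an orthogonal projection. The bound $c\,r_d(N)$ therefore also applies to any surrogate for $f$ that uses model evaluations only for its constant term, as PoinCE-der does.

To describe the aggregation in [3, Section 3.4], let $\hat f^{\,i}=\sum_{\alpha_i\ge1}\hat c^{\,i}_\alpha\Phi_\alpha$ be computed from the design and the values of $\partial_if$ alone. The equal-weight average is
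$$
\hat f^{\rm avg}=\sum_{\alpha\ne0}\frac{\sum_{i:\alpha_i\ge1}\hat c^{\,i}_\alpha}{\#\{i:\alpha_i\ge1\}}\,\Phi_\alpha .\tag{2}
$$
An estimator is *scale-equivariant* if multiplying the derivative data by a positive number multiplies the output by the same number. Least squares has this property, as does least angle regression with selection by cross-validation.

**Theorem 2 (Equal weights).** *Let $d\ge3$, let the design be diffuse, and let $\hat f^{\,1},\dots,\hat f^{\,d}$ be scale-equivariant. There is a constant $\varepsilon_0>0$ such that, if*
$$
\sup_{f\in\mathcal F^s}\mathbb E\|\hat f^{\,1}-\Pi_1f\|^2\le\varepsilon\le\varepsilon_0,
$$
*then*
$$
\sup_{f\in\mathcal F^s}\mathbb E\|\hat f^{\rm avg}-(f-c_0)\|^2\ \ge\ c\,N^{-(2s-1)}\,\varepsilon^{-1/(2s)}\big(\log(1/\varepsilon)\big)^{d-2}.
$$
*In particular, if $\hat f^{\,1}$ attains its optimal order $r_1(N)$, the worst-case error of $\hat f^{\rm avg}$ is at least of order $r_1(N)$.*

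**Theorem 3 (Optimal designs).** *Let $d\ge1$ and $I\ne\emptyset$. If the $N$ points may be chosen freely, with randomization and adaptivity allowed, the minimax mean-squared error for recovering $\Pi_If$ on $\mathcal F^s$ from $(\partial_if)_{i\in I}$ has order $N^{-(2s-1)}$. This order is attained by a nonadaptive design in which every point has distribution $\mu$.*

For $d\ge3$, the gap between Theorems 1 and 3 thus comes entirely from the dependence between the design points.

## 3 Computation of rate-optimal expansions

### 3.1 Approximation from point values

We need a version of the multilevel method of Krieg [9], which refines that of Wasilkowski and Woźniakowski [12]. We include its short proof.

**Proposition 2.** *Let $(\phi_\nu)$ be a uniformly bounded orthonormal basis of $L^2(\mu)$, and let $t>0$. Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be index sets with $|\mathcal A_l|\lesssim2^l$, and let $P_l$ be the corresponding orthogonal projections. For every $n\ge0$ there is a linear estimator $\hat g$, using at most $n$ values of $g$ at i.i.d. points from $\mu$, such that*
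$$
\mathbb E\|g-\hat g\|^2\le C\,b^2(1+n)^{-2t}
$$
*whenever $\|g\|\le b$ and $\|g-P_lg\|\le b2^{-tl}$ for all $l\ge1$. The constant does not depend on $n$, $g$ or $b$.*

*Proof.* Start with $g_0=0$. At step $l$, estimate the coefficients of $g-g_{l-1}$ on $\mathcal A_l$ by empirical means over $n_l$ fresh points. Add the resulting expansion to $g_{l-1}$ to obtain $g_l$. Choose $n_l\asymp2^l$ so that $|\mathcal A_l|\sup_\nu\|\phi_\nu\|_\infty^2\le2^{-2t-1}n_l$. The empirical means are conditionally unbiased, so
$$
\mathbb E\|g-g_l\|^2\le b^22^{-2tl}+2^{-2t-1}\,\mathbb E\|g-g_{l-1}\|^2 .
$$
By induction the left side is at most $2b^22^{-2tl}$. Stop at the last step that the budget permits. ∎

Summing over one coordinate at a time gives
$$
\#\{\alpha\in\mathbb N^p:\omega(\alpha)\le M\}\le M(1+\log M)^{p-1}\qquad(M\ge1).\tag{3}
$$
For any $0<t<s$, Proposition 2 therefore applies to $g=f$ with $\mathcal A_l=\{\omega(\alpha)\le2^{lt/s}\}$. So $N$ i.i.d. model evaluations give a mean-squared error $O(N^{-2t})$ on $\mathcal F^s$, as stated in the table.

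### 3.2 Aggregation with eigenvalue weights

Fix $i\in I$, put $\beta=s/(s-1)>1$, and let
$$
\mathcal A_l=\Big\{\alpha:\ \alpha_i\ge1,\ \ (1+\alpha_i)\prod_{p\ne i}(1+\alpha_p)^\beta\le2^l\Big\}.
$$
Then $|\mathcal A_l|\le2^l(\sum_{n\ge1}n^{-\beta})^{d-1}$. For $\alpha\notin\mathcal A_l$ we have $\lambda_{i,\alpha_i}\omega(\alpha)^{-2s}\lesssim2^{-2(s-1)l}$. By (1), Proposition 2 applies to $\partial_if$ in the basis $(\Psi_{i,\alpha})$, with $t=s-1$. From the first $\lfloor N/2\rfloor$ points of an i.i.d. design we obtain $\hat g_i$ with
$$
\mathbb E\|\partial_if-\hat g_i\|^2\lesssim N^{-2(s-1)}\|f\|_s^2 .
$$

Let $J$ index the remaining points. For $\alpha_i\ge1$, we use $\hat g_i$ as a control variate, as in [9, 13]:
$$
\hat c^{\,i}_\alpha=\lambda_{i,\alpha_i}^{-1/2}\Big[\langle\hat g_i,\Psi_{i,\alpha}\rangle+\frac1{|J|}\sum_{j\in J}(\partial_if-\hat g_i)(X^{(j)})\,\Psi_{i,\alpha}(X^{(j)})\Big].
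$$
Given the first half of the design, this is unbiased for $c_\alpha$. Proposition 1(b) then yields
$$
\mathbb E(\hat c^{\,i}_\alpha-c_\alpha)^2\lesssim N^{-(2s-1)}\lambda_{i,\alpha_i}^{-1}\|f\|_s^2 .\tag{4}
$$

This suggests weighting direction $i$ by $\lambda_{i,\alpha_i}$. The same weights occur in the least-squares projection of a vector field onto gradients [14]. With $\Lambda_\alpha=\sum_{i\in I}\lambda_{i,\alpha_i}$, define
$$
\hat f=\sum_{\alpha_I\ne0,\ \omega(\alpha)\le M}\Big(\sum_{i\in I:\,\alpha_i\ge1}\frac{\lambda_{i,\alpha_i}}{\Lambda_\alpha}\,\hat c^{\,i}_\alpha\Big)\Phi_\alpha .\tag{5}
$$

*Proof of the upper bound in Theorem 1.* By (4) and Jensen's inequality, for every $d\ge1$,
$$
\mathbb E\|\hat f-\Pi_If\|^2\lesssim\big(M^{-2s}+N^{-(2s-1)}T(M)\big)\|f\|_s^2,\qquad T(M)=\sum_{\alpha_I\ne0,\ \omega(\alpha)\le M}\Lambda_\alpha^{-1}.\tag{6}
$$

Suppose $k<d$. Since $\Lambda_\alpha\gtrsim\omega(\alpha_I)^{2/k}$ for $\alpha_I\ne0$, (3) gives
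$$
T(M)\lesssim M(1+\log M)^{d-k-1}\sum_{\alpha_I}\omega(\alpha_I)^{-1-2/k}\lesssim M(1+\log M)^{d-k-1}.
$$

Suppose $k=d$. For $p\in\mathbb N^d$, write $|p|=\sum_ip_i$. The block defined by $2^{p_i}\le1+\alpha_i<2^{p_i+1}$ has $2^{|p|}$ elements, and its nonzero elements satisfy $\Lambda_\alpha\gtrsim4^{\max p}$. Given $n=|p|$ and $q=d\max p-n=\sum_i(\max p-p_i)$, there are at most $(q+1)^d$ choices of $p$. Hence
$$
T(M)\lesssim\sum_{0\le n\le\log_2M}2^{n(1-2/d)}\sum_{q\ge0}(q+1)^d2^{-2q/d}.\tag{7}
$$
For $d\ge3$ this is $O(M^{1-2/d})$.

In both cases, choosing $M$ with $M^{-2s}=r_k(N)$ bounds (6) by $Cr_k(N)\|f\|_s^2$. ∎

**Remark 1.** For $k=d=1$, the choice $M=N$ in (6) and (7) gives the bound $CN^{-(2s-1)}\|f\|_s^2$. For $k=d=2$ it gives the same bound times $\log N$. With the full gradient, the polynomial gap between i.i.d. and optimal designs therefore begins at $d=3$.

### 3.3 Random sparse grids

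*Proof of the upper bound in Theorem 3.* It suffices to treat $I=\{1\}$. For general $I$, divide the budget among the $i\in I$, and take each coefficient from the first direction $i\in I$ with $\alpha_i\ge1$.

We use Smolyak's construction [15]. Put $s_1=s-\frac12$, and $s_l=s$ for $l\ge2$. For $n\ge0$, let $U_{1,n}$ be the univariate estimator of Remark 1, which recovers the centred part of a function $h$ from $2^n$ values of $h'$. For $l\ge2$, let $U_{l,n}$ be the univariate estimator of Proposition 2 with $t=s$, which recovers $h$ from at most $2^n$ values of $h$. The root-mean-square error of $U_{l,n}$ is at most $C2^{-s_ln}\|h\|_s$. Draw the points independently for different $l$.

Set $U_{l,-1}=0$ and
$$
\Delta_p=\bigotimes_{l=1}^d(U_{l,p_l}-U_{l,p_l-1}),\qquad p\in\mathbb N^d .
$$
Computing $\Delta_pf$ requires $\partial_1f$ on a product grid of at most $2^{|p|+d}$ points, each with distribution $\mu$. Moreover,
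$$
\big(\mathbb E\|\Delta_pf\|^2\big)^{1/2}\lesssim2^{-\sum_ls_lp_l}\|f\|_s .\tag{8}
$$
To see this for a finite expansion, note that the univariate bounds extend to Hilbert-valued functions by summing over an orthonormal basis. Apply them one coordinate at a time, conditionally on the points in the other coordinates. For general $f$, the derivatives of its truncations converge in $L^2(\mu)$, and hence in probability at each grid point. Fatou's lemma then gives (8).

By (8), the series $\sum_p\Delta_pf$ converges absolutely in mean square, and its sum is continuous in $f$ for $\|\cdot\|_s$. For $f=\Phi_\alpha$, the sums over cubes of indices telescope and converge to $\Pi_1f$. By density, $\sum_p\Delta_pf=\Pi_1f$ on $\mathcal F^s$.

Choose $1<\gamma<s/s_1$, write $p=(p_1,p')$, and keep the terms with $p_1+\gamma|p'|\le n$. The number of points is at most
$$
C2^n\sum_{p'}2^{-(\gamma-1)|p'|}\lesssim2^n .
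$$
The root-mean-square error is at most
$$
C\sum_{p'}2^{-s|p'|}\,2^{-s_1(n-\gamma|p'|)}\lesssim2^{-s_1n}.
$$
Take the largest $n$ allowed by the budget. ∎

## 4 Lower bounds

Fix an integer $R>(s+1)d$. In Sections 4.1–4.4 we assume $d\ge3$.

### 4.1 Interpolation of gradients

We first construct a function with a prescribed gradient at one point and zero gradient at its neighbours. Imposing a double zero at a neighbour $y$ would cost a factor $|y|^{-2}$, whose square is not integrable in dimensions three and four. Ridge functions reduce this factor to $|y|^{-1}$.

**Proposition 3.** *Let $Y\subset\mathbb R^d\setminus\{0\}$ be finite, and let $\mathbf e$ be a unit vector. There is a smooth function $w$, compactly supported in the open unit ball, such that $\nabla w(0)=\mathbf e$, $\nabla w=0$ on $Y$, and*
$$
\|w\|_{C^R}\le C\prod_{y\in Y,\ |y|<1}\frac C{|y|}.
$$
*The constant depends only on $d$ and $R$.*

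*Proof.* Let $y_1,\dots,y_n$ be the points of $Y$ in the open unit ball, and let $z$ be uniformly distributed on that ball. For each unit vector $\theta$, the variable $z\cdot\theta$ has a density bounded by a constant. Hence $\mathbb E\log^+(1/|(\mathbf e\pm z)\cdot\theta|)\le C$. Sum this bound over both signs and over $\theta=y_l/|y_l|$. It follows that for some $z$ the vectors $v_\pm=\mathbf e\pm z$ both satisfy
$$
\prod_{l=1}^n\frac1{|v_\pm\cdot y_l|}\le\prod_{l=1}^n\frac C{|y_l|}.
$$

Define
$$
P_\pm(t)=\int_0^t\prod_{l=1}^n\Big(1-\frac{a}{v_\pm\cdot y_l}\Big)\,da,\qquad P(y)=\frac{P_+(v_+\cdot y)+P_-(v_-\cdot y)}2 .
$$
Then $\nabla P(0)=(v_++v_-)/2=\mathbf e$ and $\nabla P(y_l)=0$. Since $|v_\pm|\le2$, we have $|P_\pm(t)|\le3\prod_l(5/|v_\pm\cdot y_l|)$ for complex $|t|\le3$. Cauchy's estimates bound the $C^R$ norm of $P$ on the unit ball by $C\prod_l(C/|y_l|)$.

The interval $(1/2,1)$ contains an open subinterval of length $1/(2n+2)$ that avoids all $|y_l|$. Let $\chi$ be a smooth radial function that passes from one to zero strictly inside the corresponding shell, with $\|\chi\|_{C^R}\le C(n+1)^R\le C2^{Rn}$. It equals one near the origin, and is identically zero or identically one near each point of $Y$. Thus $w=\chi P$ has the required properties. ∎

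Let $\mathbf e_i$ be the $i$th coordinate vector, and let $S_i$ be the linear map that multiplies the $i$th coordinate by $N$. Put
$$
[u]_i^2=\sum_{\beta\in\mathbb N^d,\ |\beta|\le R}N^{-2\beta_i}\|\partial^\beta u\|_{L^2}^2 .
$$
The next result says that any pattern of values of one partial derivative can be produced on a diffuse design by a small function, without affecting the other partial derivatives there.

**Proposition 4.** *Let the design be diffuse, fix $i$, and let $g$ be continuous and supported in $[-1,1]^d$. There is a measurable function $W\ge0$ of the design with*
$$
\mathbb EW\le CN^{-2}\|g\|_{L^2}^2
$$
*such that, for almost every design, some smooth $u$ supported in $[-2,2]^d$ satisfies*
$$
\nabla u(X^{(j)})=g(X^{(j)})\,\mathbf e_i\quad(1\le j\le N),\qquad [u]_i^2\le W .
$$

*Proof.* The design points are almost surely distinct. Put $y_{jl}=S_i(X^{(l)}-X^{(j)})$. Let $w_j$ be given by Proposition 3 for $Y=\{y_{jl}:l\ne j\}$ and $\mathbf e=\mathbf e_i$. Define
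$$
u_j(x)=N^{-1}w_j\big(S_i(x-X^{(j)})\big),\qquad u=\sum_jg(X^{(j)})\,u_j .
$$
Then $\nabla u_j(X^{(l)})=\delta_{jl}\mathbf e_i$, so $u$ has the stated gradients. Only points in $[-1,1]^d$ contribute, so $u$ has the stated support. A change of variables gives $[u_j]_i^2\le CN^{-3}\|w_j\|_{C^R}^2$.

Let $n_j=\#\{l\ne j:|y_{jl}|<2\}$. A point in the support of $u_j$ lies in at most $1+n_j\le2^{n_j}$ of the supports. The pointwise Cauchy–Schwarz inequality therefore gives
$$
[u]_i^2\le\sum_j2^{n_j}g(X^{(j)})^2[u_j]_i^2\le CN^{-3}\sum_jg(X^{(j)})^2\prod_{l\ne j}\big(1+q(y_{jl})\big)=:W,
$$
where $q(y)=C|y|^{-2}\mathbb 1_{\{|y|<2\}}$.

Because $d\ge3$, the function $q$ is integrable, and $\int q(S_ix)\,dx=\|q\|_{L^1}/N$. For any index set $J$ not containing $j$, diffuseness yields
$$
\mathbb E\Big[g(X^{(j)})^2\prod_{l\in J}q(y_{jl})\Big]\le B\|g\|_{L^2}^2\Big(\frac{B\|q\|_{L^1}}N\Big)^{|J|}.
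$$
The sum over $J$ is at most $B\,e^{B\|q\|_{L^1}}\|g\|_{L^2}^2$. Summing over $j$ completes the proof. ∎

### 4.2 Random models

Following Bakhvalov [13], we bound the worst-case error by the error for a random model, drawn independently of the design. The model is a finite wavelet sum plus Gaussian fields that oscillate quickly in one variable each. Any auxiliary randomness of an estimator is included when we condition on the design.

**The wavelets.** Take a compactly supported orthonormal wavelet of class $C^R$ [16], and shift the numbering of its levels by a fixed amount. At every level $n\ge0$ we can then select $2^n$ translates supported in $[-1,1]$. Tensor products give $2^{|p|}$ functions $\psi$ at each level $p\in\mathbb N^d$. All these functions are orthonormal for $(\cdot,\cdot)$, have zero Lebesgue integral in each variable, and satisfy
$$
|\psi|_s\lesssim2^{s|p|},\qquad \|\partial_i\psi\|_{L^2}\lesssim2^{p_i}.
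$$

Given $I$ and an integer $n\ge1$, select $\psi_1,\dots,\psi_m$ as follows.

- If $k=d$, use the level $(n,\dots,n)$. Put $M=2^{nd}$ and $K=M^{1/d}$, so that $m=M$.
- If $k<d$, use all levels with $p_I=0$ and $|p|=n$. Put $M=2^n$ and $K=1$, so that $m\asymp M(\log M)^{d-k-1}$.

In both cases,
$$
|\psi_\nu|_s\lesssim M^s,\qquad\|\partial_i\psi_\nu\|_{L^2}\lesssim K\quad(i\in I),\qquad(f,\psi_\nu)=(\Pi_If,\psi_\nu).\tag{9}
$$
The last identity holds because $f-\Pi_If$ does not depend on $x_I$.

**The oscillating fields.** Let $(t_\kappa)_{\kappa\in\mathbb Z^d}$ be the real orthonormal tensor trigonometric basis on $[-\pi,\pi]^d$. Let $\zeta$ be a smooth tensor cutoff supported in $[-3,3]^d$ and equal to one on $[-2,2]^d$. With independent standard normal variables $\xi_\nu$ and $\xi_{i,\kappa}$, define
$$
Z_i=\zeta\sum_\kappa\sigma_{i,\kappa}\,\xi_{i,\kappa}\,t_\kappa,\qquad\sigma_{i,\kappa}^2=N^{-2s-1}\big(1+|S_i^{-1}\kappa|^2\big)^{-R},
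$$
where $|\cdot|$ is the Euclidean norm. The random model is
$$
f=\tau\sum_{\nu=1}^m\xi_\nu\psi_\nu+\sum_{i\in I}Z_i,\qquad\tau^2=\frac1{mM^{2s}}.\tag{10}
$$

Since $R>d+1$, these series almost surely converge absolutely in $C^1$. Multiplication by $\zeta$ is bounded from the periodic mixed Sobolev space to $|\cdot|_s$. Thus
$$
\mathbb E|Z_i|_s^2\lesssim\sum_\kappa\sigma_{i,\kappa}^2\prod_l(1+\kappa_l^2)^s\le\frac1N\sum_\kappa\big(1+|S_i^{-1}\kappa|^2\big)^{-d}\lesssim1 .
$$
For the last step, bound the summand by $(1+\kappa_i^2/N^2)^{-1}\prod_{l\ne i}(1+\kappa_l^2)^{-1}$. Together with (9), this gives
$$
\mathbb E|f|_s^2\le C_0,\tag{11}
$$
uniformly in $N$ and $n$.

**Covariances.** Consider the coefficients $\theta_\nu=(f,\psi_\nu)$ and the derivative values at a fixed design. If $\ell$ is any of these linear functionals, then
$$
\mathbb E\big[\ell(f)\,\xi_\nu/\tau\big]=\ell(\psi_\nu).\tag{12}
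$$
For $i\in I$ and a smooth $u$ supported in $[-2,2]^d$, define the Gaussian variable
$$
\eta_i(u)=\sum_\kappa\frac{(u,t_\kappa)}{\sigma_{i,\kappa}}\,\xi_{i,\kappa}.
$$
Since $\zeta u=u$, the Fourier expansion of $u$ and Parseval's identity give
$$
\mathbb E\big[\ell(f)\,\eta_i(u)\big]=\ell(u),\qquad\mathbb E\,\eta_i(u)^2\lesssim N^{2s+1}[u]_i^2 .\tag{13}
$$

### 4.3 Arbitrary estimators on diffuse designs

*Proof of the lower bound in Theorem 1.* Choose the smallest $n\ge1$ for which
$$
\tau^{-2}=mM^{2s}\ge K^2N^{2s-1}.\tag{14}
$$
In both cases of Section 4.2, this gives $M^{-2s}\asymp r_k(N)$ and $K/N\to0$.

For each $\nu$ and each $i\in I$, apply Proposition 4 to $g=\partial_i\psi_\nu$. Denote the resulting objects by $u_{\nu,i}$ and $W_{\nu,i}$. By (9), the sum $W_\nu=\sum_{i\in I}W_{\nu,i}$ satisfies $\mathbb EW_\nu\le C_1K^2N^{-2}$. Call $\nu$ *good* if $W_\nu\le4C_1K^2N^{-2}$. The expected number of indices that are not good is at most $m/4$. With probability at least $1/2$, therefore, at least half of the indices are good.

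Fix such a design and a good $\nu$. Put
$$
u=\sum_{i\in I}u_{\nu,i},\qquad\eta=\frac{\xi_\nu}\tau-\sum_{i\in I}\eta_i(u_{\nu,i}).
$$
All observed derivatives of $\psi_\nu-u$ vanish. By (12) and (13), $\eta$ is uncorrelated with the data, and it is independent of them by joint Gaussianity. By (13) and (14),
$$
\mathbb E\eta^2\le\tau^{-2}+CN^{2s+1}W_\nu\lesssim\tau^{-2}.
$$
Also $\|u\|_{L^2}\lesssim K/N$, so for large $N$,
$$
\mathbb E[\theta_\nu\eta]=1-(u,\psi_\nu)\ge\tfrac12 .
$$
Apply the Cauchy–Schwarz inequality to $\eta$ and $\theta_\nu-\mathbb E[\theta_\nu\mid\text{data}]$. Since a Gaussian conditional variance does not depend on the observed values, we obtain
$$
\operatorname{Var}(\theta_\nu\mid\text{data})\ge c\tau^2 .\tag{15}
$$

Now let $\hat f$ be any estimator, and set
$$
D=\sum_{\nu=1}^m\big((\hat f,\psi_\nu)-\theta_\nu\big)^2 .
$$
By (9) and Bessel's inequality, $D\lesssim\|\hat f-\Pi_If\|^2$. Given the design and the data, $D$ is a sum of squares of Gaussian variables. On the designs fixed above, (15) shows that its conditional mean is at least $cm\tau^2/2=cM^{-2s}/2$.

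Every Gaussian variable $G$, centred or not, satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. By Minkowski's inequality, the conditional second moment of $D$ is thus at most three times its squared conditional mean. The Paley–Zygmund inequality shows that $D$ is at least half its conditional mean with conditional probability at least $1/12$. Averaging over the design gives
$$
\mathbb P\big(\|\hat f-\Pi_If\|^2\ge c'M^{-2s}\big)\ge\tfrac1{24}.
$$

By (11), $\mathbb P(|f|_s^2>48C_0)\le1/48$. Hence
$$
\mathbb E\Big[\|\hat f-\Pi_If\|^2\,\mathbb 1_{\{|f|_s^2\le48C_0\}}\Big]\ge\frac{c'}{48}M^{-2s}.
$$
This bounds from below the minimax error on $\sqrt{48C_0}\,\mathcal F_0^s$. That error is proportional to the squared radius of the class, so the claim follows for $\mathcal F^s_0$. Proposition 1(c) transfers it to $\mathcal F^s$. ∎

**Remark 2 (Low-order interactions).** Restrict $\mathcal F^s$ to models whose interactions involve at most $d_0$ inputs, where $3\le d_0\le d$. For the full gradient, Theorem 1 then holds for this class with $d_0$ in place of $d$ in the exponent. For the lower bound, use models of the first $d_0$ inputs, and note that a coordinate projection of a diffuse design is diffuse. For the upper bound, restrict (5) to the admissible indices and apply (7) to each set of $d_0$ inputs.

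### 4.4 Aggregation with equal weights

*Proof of Theorem 2.* Use the model (10) for $I=\{1\}$, so that $K=1$ and $m\asymp M(\log M)^{d-2}$. The value of $M$ is chosen below. Put
$$
A_\nu=(\hat f^{\,1},\psi_\nu),\qquad A_\nu'=\sum_{i\ge2}(\hat f^{\,i},\psi_\nu).
$$
We have $(\Phi_\alpha,\psi_\nu)=0$ unless all $\alpha_i\ge1$. For such $\alpha$, every weight in (2) equals $1/d$. The error of the average in the coefficient $\theta_\nu$ is therefore
$$
G_\nu=(\hat f^{\rm avg},\psi_\nu)-\theta_\nu=\frac{A_\nu+A'_\nu}d-\theta_\nu .
$$

Let $\varepsilon_{\rm avg}$ be the worst-case error to be bounded; we may assume that it is finite. By scale equivariance, a worst-case bound on $\mathcal F^s$ gives the same bound times $\|f\|_s^2$ for a $C^1$ model of any norm. Bessel's inequality, (11) and Proposition 1(c) now give
$$
\sum_\nu\mathbb E(A_\nu-\theta_\nu)^2\le C_2\,\varepsilon,\qquad\sum_\nu\mathbb EG_\nu^2\le C_2\,\varepsilon_{\rm avg},\tag{16}
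$$
with $C_2$ independent of $M$ and $N$. Let $M$ be the largest power of two with $M^{-2s}\ge16C_2\varepsilon$. If $\varepsilon_0$ is small, then $M\ge2$ and $M\asymp\varepsilon^{-1/(2s)}$.

Apply Proposition 4 with $i=1$ and $g=\partial_1\psi_\nu$. This gives $u_\nu$ and $W_\nu$ with $\mathbb EW_\nu\le C_1N^{-2}$. This time, call $\nu$ good if
$$
W_\nu\le4C_1N^{-2}\quad\text{and}\quad\mathbb E\big[(A_\nu-\theta_\nu)^2\mid\mathcal X\big]\le\tau^2/4 .
$$
By Markov's inequality and (16), each condition fails for at most $m/4$ indices on average. So the expected number of good indices is at least $m/2$.

Fix the design and a good $\nu$, and put $\eta=\eta_1(u_\nu)$. By (16), $A_\nu$ and $A_\nu'$ are square integrable for almost every design. By (13), $\mathbb E\eta^2\lesssim N^{2s-1}$. We compute the covariance of $\eta$ with each term of $G_\nu$.

- For $i\ge2$, $\partial_iu_\nu$ vanishes on the design. Thus $\eta$ is independent of the data used by $A_\nu'$, and $\mathbb E[A_\nu'\eta]=0$.
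- Since $\partial_1u_\nu=\partial_1\psi_\nu$ on the design, $\eta-\xi_\nu/\tau$ is independent of the data used by $A_\nu$. Hence
$$
\mathbb E[A_\nu\eta]=\frac{\mathbb E[A_\nu\xi_\nu]}\tau=1+\frac{\mathbb E[(A_\nu-\theta_\nu)\xi_\nu]}\tau\ge\frac12 .
$$
- Finally, $|\mathbb E[\theta_\nu\eta]|=|(u_\nu,\psi_\nu)|\le W_\nu^{1/2}\lesssim N^{-1}$.

For large $N$ it follows that $\mathbb E[G_\nu\eta]\ge1/(4d)$. The Cauchy–Schwarz inequality gives $\mathbb E[G_\nu^2\mid\mathcal X]\gtrsim N^{-(2s-1)}$. Sum over the good indices, average over the design and use (16):
$$
\varepsilon_{\rm avg}\gtrsim mN^{-(2s-1)}\asymp N^{-(2s-1)}\varepsilon^{-1/(2s)}\big(\log(1/\varepsilon)\big)^{d-2}.
$$
If $\varepsilon$ is a constant multiple of $r_1(N)$, the right side has order $r_1(N)$. ∎

### 4.5 Arbitrary designs

*Proof of the lower bound in Theorem 3.* We apply Bakhvalov's argument for integration [13] to a derivative. Fix $i\in I$ and $b\in C_c^\infty(0,1)$ with $\int b=1$. Put $n=2N$, and take independent uniform signs $\epsilon_0,\dots,\epsilon_{n-1}$. Let $h$ be the even function that vanishes on $(-\infty,-2]$ and satisfies
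$$
h'(x)=n^{1-s}\sum_{l=0}^{n-1}\epsilon_l\,b\big(n(x+2)-l\big)\qquad(x\le0).
$$
The bumps have disjoint supports, so $\|h'\|_{H^t(\mathbb R)}\le C_tn^{1-s+t}$ for integers $t\ge0$. By interpolation this also holds for $t=s-1$. Since $h$ is supported in $[-2,2]$, it follows that $|h|_s\le C$. By Proposition 1(c) in one variable, $f(x)=h(x_i)$ satisfies $\|f\|_s\le C$.

The function $h$ equals $n^{-s}\sum_l\epsilon_l$ on $[-1,1]$ and vanishes on $[2,3]$. With
$$
\phi(x)=\frac{\mathbb 1_{[-1,1]}(x_i)}{\mu_i([-1,1])}-\frac{\mathbb 1_{[2,3]}(x_i)}{\mu_i([2,3])},
$$
we therefore have $\langle\Pi_If,\phi\rangle=n^{-s}\sum_l\epsilon_l$.

The gradient at any point depends on at most one sign. After $N$ evaluations, chosen adaptively or not, at least $N$ signs remain conditionally independent and uniform. Every estimator thus satisfies
$$
\|\phi\|^2\,\mathbb E\|\hat f-\Pi_If\|^2\ge Nn^{-2s}.
$$
Rescaling $f$ by a constant proves the claim. ∎

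## 5 Conclusion

For $d\ge3$ inputs satisfying Assumption 1 and models of mixed smoothness $s>1$, we have found the exact order of the minimax error of derivative-based surrogates on i.i.d. designs. No solver, truncation or basis can improve this order, and standard Latin hypercube sampling cannot improve it either. The results identify three changes that each gain a power of $N$ over the equal-weight average of rate-optimal directional expansions: eigenvalue weights in the aggregation, designs whose points share coordinates, and the use of model evaluations for the nonconstant coefficients.

These are asymptotic worst-case statements in fixed dimension, and they concern the recovery of functions. They do not contradict the good small-sample estimates of Sobol' indices reported in [3]. We have not proved a matching upper bound for Latin hypercube designs, and for the full gradient in dimension two our bounds differ by a factor $\log N$.
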